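\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\itH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\T}{^{\top}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\convprob}{\stackrel{p}{\longrightarrow}}
\newcommand{\head}[1]{\vskip0.12in\noindent\textbf{#1.} }
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{Optimal invariant tests for equality of several Gaussian covariance operators under alternatives of order $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
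Tests for equality of covariance operators are usually assessed under root$-n$ local alternatives. For $k$ samples of fully observed Gaussian curves, we find the best possible power under bounded relative perturbations of order $1/n$, among tests invariant under translations and rotations. When the eigenvalues are regularly varying with index $-a<-1$, the log--likelihood ratio of the Gram matrix is asymptotically normal. It is equivalent to a rank statistic of the pooled principal components, whose null distribution is known exactly. This gives an explicit power envelope. For two samples, one data--driven test attains the envelope against every fixed perturbation whose diagonal in the eigenbasis has a positive Ces\`aro limit. Its $k$--sample version is asymptotically maximin against proportional alternatives. Against these alternatives, $n$ Brownian curves with unknown eigenfunctions are exactly as informative as $n$ known components of each curve. For rapidly decaying eigenvalues the number is $n/3$, and analogues of the Wilcoxon and Kruskal--Wallis tests are optimal.
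\end{abstract}

\section{Introduction}

Many procedures for several samples of curves rely on the populations having a common covariance operator, and a number of tests of this hypothesis are available. Panaretos \textsl{et al.} (2010) and Fremdt \textsl{et al.} (2013) compare two samples on their leading principal components. Pigoli \textsl{et al.} (2014) and Cabassi \textsl{et al.} (2017) combine distances between operators with permutations. Boente, Rodriguez and Sued (2014) use the Hilbert--Schmidt norm for $k$ populations and derive the power under alternatives at distance $n^{-1/2}$ from the null, $n$ being the total sample size; see also Guo and Zhang (2016). Their main examples are the proportional model $\Gamma_r=(1+\rho_r n^{-1/2})\Gamma$ and the functional common principal component model, in which each eigenvalue receives its own relative perturbation.

These results describe particular tests. They leave open how much power any test can have, and the proportional model shows why the question is delicate. By the Feldman--H\'ajek theorem, Gaussian laws with distinct proportional covariances of infinite rank are mutually singular, so one curve per sample would suffice if the eigenfunctions were known. Masarotto \textsl{et al.} (2022) relate the high empirical power of their transportation test to this phenomenon. At the other extreme, invariance under all nonsingular linear maps leaves only trivial tests once the dimension exceeds the sample size (Hoff, 2016). The tests cited above lie in between: they use the inner product but no preferred basis. They are therefore functions of the Gram matrix of the centred curves, and their best possible power is determined by its likelihood.

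In this paper we compute that likelihood asymptotically, for Gaussian curves and alternatives that perturb $\Gamma$ by a relative amount of order $1/n$. This order is what one would guess from using about $n$ coordinates of each curve. The problem is to determine exactly what all the infinitely many coordinates contribute. For regularly varying eigenvalues with index below $-1$, we show that all the information is carried by simple statistics: rank \textsl{all} the pooled empirical principal components by their variance, and record the share of each variance that comes from each sample. The perturbations need not commute with $\Gamma$. We obtain the power envelope, tests of exact level that attain it, and a version that adapts to the unknown decay of the eigenvalues. Rapidly decaying eigenvalues are also covered, for nearly proportional alternatives.

The closest optimality results concern large covariance matrices. Onatski \textsl{et al.} (2013) and Dharmawansa \textsl{et al.} (2014) expand invariant likelihood ratios under perturbations of finite rank, and Hansen \textsl{et al.} (2026) treat dense alternatives of unknown direction for the one--sample identity hypothesis. Here the perturbation may have infinite rank, and the null contains an unknown operator that invariance does not remove. To our knowledge, no power envelope was available in this setting. The kernel in our formula is the eigenvector overlap of Ledoit and P\'ech\'e (2011). Ding \textsl{et al.} (2024) and Lin and Pan (2024) proved that it describes individual eigenvectors, for bounded and regular spectra. We give a short proof of a mean--square version that does not need those conditions.

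Section 2 fixes the notation. Section 3 defines the statistics and gives their null distribution. The likelihood expansion is stated in Section 4 and the optimal tests in Section 5. Section 6 discusses the scope of the results. All proofs are in the Appendix.

\section{Preliminaries and notation}

Let $\itH$ be a real, separable, infinite--dimensional Hilbert space. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. We observe independent Gaussian elements $X_{r,j}$, $1\le j\le n_r$, $1\le r\le k$, with unknown means $\mu_r$ and covariance operators $\Gamma_r$, and we wish to test
$$H_0:\Gamma_1=\dots=\Gamma_k .$$
Put $N_r=n_r-1$ and $N=\sum_r N_r=n-k$. Throughout, $k$ is fixed and $\tau_{r,N}=N_r/N\to\tau_r\in(0,1)$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Orthonormal contrasts within each sample give independent centred Gaussian elements $Y_1,\dots,Y_N$, of which $N_r$ have covariance $\Gamma_r$. Let $P_r$ be the diagonal $N\times N$ projection on the indices of sample $r$, and let
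$$G=\big(\langle Y_j,Y_{j'}\rangle\big)_{j,j'\le N}.$$
A test is called \textsl{invariant} if it is unchanged when each sample is translated and when one orthogonal operator is applied to all the observations. The invariant tests are exactly the functions of $G$.

Let $x_1\le\dots\le x_N$ be the eigenvalues of $G$. Let $O=(u_1,\dots,u_N)$ be a corresponding orthonormal basis of eigenvectors, chosen uniformly at random among all such bases.

A reference covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $\phi_\ell$. A fixed $\Gamma$ of infinite rank has \textsl{decay index} $a\in(1,\infty]$ if
$$\lambda_{\lceil t\ell\rceil}/\lambda_\ell\to t^{-a}\qquad\mbox{as }\ell\to\infty,\mbox{ for every }t>1,$$
where $t^{-\infty}=0$. Brownian motion has $a=2$, and exponentially decaying eigenvalues give $a=\infty$.

\section{The test statistics}

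Define $w_{r,i}=u_i\T P_ru_i$. If $x_i>0$ and $\widehat\phi_i$ is the corresponding eigenfunction of the pooled sample covariance operator, then
$$w_{r,i}=\frac{\sum_j\langle X_{r,j}-\overline X_r,\widehat\phi_i\rangle^2}{\sum_{r'}\sum_j\langle X_{r',j}-\overline X_{r'},\widehat\phi_i\rangle^2}.$$
Thus $w_{r,i}$ is the share of sample $r$ in the variance of that component.

For a bounded measurable function $\psi$ on $(0,1)$, let $c_i(\psi)=N\int_{(i-1)/N}^{i/N}\psi$. Variances and covariances of such functions refer to the uniform law. The \textsl{spectral rank statistics} are
\begin{equation}
S_r(\psi)=\sum_{i=1}^N c_i(\psi)\,(w_{r,i}-\tau_{r,N}),\qquad
T(\psi)=\sum_{r=1}^k\frac{S_r(\psi)^2}{2\,\tau_{r,N}\var\psi}.
\end{equation}
If $G$ were diagonal, $w_{r,i}$ would indicate the sample containing the $i$th smallest norm, and $S_r(\psi)$ would be an ordinary linear rank statistic. Accordingly, the score $\psi_\infty(u)=2u-1$ defines the spectral Wilcoxon and Kruskal--Wallis statistics.

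\head{Theorem 3.1} \textsl{Assume that $H_0$ holds, with any means and any common covariance operator.}
\begin{itemize}
\item[a)] \textsl{$O$ is Haar distributed on the orthogonal group and independent of $(x_1,\dots,x_N)$. In particular, the law of $(w_{r,i})$ depends only on the sample sizes.}
\item[b)] \textsl{Any finite collection of statistics $S_r(\psi)$ is asymptotically normal with mean zero. The limiting covariance of $S_r(\psi)$ and $S_{r'}(\psi')$ is $2(\tau_r1_{r=r'}-\tau_r\tau_{r'})\cov(\psi,\psi')$. If $\var\psi>0$, then $T(\psi)$ converges in distribution to $\chi^2_{k-1}$.}
\end{itemize}

Part a) is the familiar principle behind rotation tests (Langsrud, 2005). It allows $\psi$ to be chosen from the eigenvalues without affecting the level.

\section{Behaviour under local alternatives}

We consider the alternatives
\begin{equation}
\Gamma_r=\Gamma^{1/2}\big(I+N^{-1}\Delta_r\big)\Gamma^{1/2},\qquad 1\le r\le k,
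\label{alt}
\end{equation}
where the $\Delta_r$ are self--adjoint. Both $\Gamma$ and $\Delta_r$ may depend on $N$, subject to the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] There are numbers $b_N>0$ and a non--increasing $\Lambda:(0,\infty)\to[0,\infty)$, with $\Lambda(t_0)>0$ for some $t_0>1$, such that $\lambda_{\lceil tN\rceil}/b_N\to\Lambda(t)$ for almost every $t$, and
$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac1{Nb_N}\sum_{\ell>KN}\lambda_\ell=0 .$$
\item[\textbf{A2.}] $\sup_N\|\Delta_r\|<\infty$, and there are bounded functions $g_r$ such that
$$\frac1N\sum_{\ell\le tN}\langle\phi_\ell,\Delta_r\phi_\ell\rangle\to\int_0^tg_r\qquad\mbox{for every }t>0 .$$
\end{itemize}
By Karamata's theorem, a fixed $\Gamma$ with decay index $a<\infty$ satisfies A1 with $b_N=\lambda_N$ and $\Lambda(t)=t^{-a}$. Assumption A1 also covers covariance matrices whose dimension is asymptotic to $cN$, with $c>1$, and whose spectra have a limiting distribution on $(0,\infty)$. Any alternatives with $(1-C/N)\Gamma\le\Gamma_r\le(1+C/N)\Gamma$ have the form (\ref{alt}), and by weak compactness they satisfy A2 along subsequences.

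The next result defines the optimal scores. Part a) is a version of the Marchenko--Pastur theorem; see Silverstein and Bai (1995). We write $\Cp$ for the open upper half plane.

\head{Proposition 4.1} \textsl{Assume A1.}
\begin{itemize}
\item[a)] \textsl{For $z\in\Cp$, the equation
\begin{equation}
1+zs=\int_0^\infty\frac{\Lambda(t)s}{1+\Lambda(t)s}\,dt
\label{mp}
\end{equation}
has a unique solution $s=s(z)\in\Cp$. Moreover, $s(z)=\int(x-z)^{-1}d\nu(x)$ for a probability measure $\nu$ on $[0,\infty)$ with a bounded density $f_\nu$. If all populations have covariance $\Gamma$, the empirical distribution of the $x_i/(Nb_N)$ converges weakly to $\nu$, in probability.}
\item[b)] \textsl{Let $s(x)$ denote the boundary values of $s$. For bounded $g$, the function
\begin{equation}
h_g(x)=\int_0^\infty g(t)\left\{\frac1{|1+\Lambda(t)s(x)|^2}-1\right\}dt
\label{hg}
\end{equation}
is defined $\nu$--almost everywhere, is bounded, and satisfies $\int h_g\,d\nu=0$.}
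\item[c)] \textsl{For $g\equiv1$, we have $h_1(x)=-1-2x\re s(x)$ and $\int h_1^2\,d\nu=\frac13+\frac{4\pi^2}3\int x^2f_\nu(x)^3dx$.}
\end{itemize}

Let $\Q_N$ be the law of $G$ under (\ref{alt}). Let $\Qb_N$ be its law under the null hypothesis with common covariance $\overline\Gamma=\sum_r\tau_{r,N}\Gamma_r$. With $\overline g=\sum_r\tau_rg_r$ and $F_\nu$ the distribution function of $\nu$, put
\begin{equation}
\varphi_r=h_{g_r-\overline g}\circ F_\nu^{-1},\qquad \sigma^2=\frac12\sum_{r=1}^k\tau_r\int_0^1\varphi_r^2 .
\label{phi}
\end{equation}
The following theorem is our main result.

\head{Theorem 4.1} \textsl{Assume A1 and A2. Then, under $\Qb_N$,
\begin{equation}
\log\frac{d\Q_N}{d\Qb_N}=\frac12\sum_{r=1}^kS_r(\varphi_r)-\frac{\sigma^2}2+o_P(1),
\label{lan}
\end{equation}
and $\frac12\sum_rS_r(\varphi_r)$ converges in distribution to $N(0,\sigma^2)$. In particular, $\Q_N$ and $\Qb_N$ are mutually contiguous.}

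\head{Corollary 4.1} \textsl{Assume A1 and A2.}
\begin{itemize}
\item[a)] \textsl{Under $\Q_N$, the normal limit in Theorem 3.1b) holds with the mean of $S_r(\psi)$ shifted to $\tau_r\int\psi\varphi_r$. Hence $T(\psi)$ has a noncentral $\chi^2_{k-1}$ limit, with parameter $\sum_r\tau_r(\int\psi\varphi_r)^2/(2\var\psi)$.}
\item[b)] \textsl{If $\Lambda$ is strictly decreasing, the total variation distance between $\Q_N$ and $\Qb_N$ tends to zero if and only if $g_1=\dots=g_k$ almost everywhere.}
\end{itemize}

\head{Remark 4.1}
\begin{itemize}
\item[a)] The laws of the curves may be mutually singular for every $N$, while the laws of their Gram matrices are contiguous. Under A1, no invariant test detects relative perturbations of size $o(1/N)$. At size $1/N$, the off--diagonal entries of $\Delta_r$ are invisible.
\item[b)] For alternatives with $\overline\Gamma=\Gamma$, Theorems 3.1 and 4.1 show that the experiments generated by $G$ converge weakly to a white noise model. In that model one observes $(\tau_r/2)^{1/2}\varphi_r(u)\,du+dW_r(u)$ on $(0,1)$, for $1\le r\le k$, with independent Brownian motions $W_r$.
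\end{itemize}

We now specialize to the usual formulation of local alternatives, in which $\Gamma$ and the direction of the perturbation are fixed.
\begin{itemize}
\item[\textbf{B.}] $\Gamma$ is fixed with decay index $a\in(1,\infty]$, and $\Delta_r$ converges in norm to a bounded operator $\Delta_r^*$. There are numbers $\rho_r$ such that, as $m\to\infty$,
$$\frac1m\sum_{\ell\le m}\langle\phi_\ell,\Delta^*_r\phi_\ell\rangle\to\rho_r\quad\mbox{if }a<\infty,\qquad
\frac1m\sum_{\ell\le m}\|\Delta^*_r\phi_\ell-\rho_r\phi_\ell\|^2\to0\quad\mbox{if }a=\infty .$$
\end{itemize}
For every $a$, this includes the proportional model. It also includes the common principal component model with eigenvalues $\lambda_\ell(1+\Delta_{r,\ell}/N)$ and $\Delta_{r,\ell}\to\rho_r$. For $1<a<\infty$ and $0<\theta<\pi$, define
$$\omega_a(\theta)=\frac{\sin(\theta/a)}{\sin(\theta-\theta/a)},\qquad F_a(\theta)=\frac{\theta-(a-1)\,\omega_a(\theta)\sin\theta}{\pi}.$$
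We shall see that $F_a$ increases from $0$ to $1$. Define the score $\psi_a$ and the constant $J(a)$ by
\begin{equation}
\psi_a\big(F_a(\theta)\big)=-1-2\,\omega_a(\theta)\cos\theta,\qquad
J(a)=\frac13+\frac4{3\pi}\int_0^\pi\omega_a(\theta)^2\sin^2\theta\,d\theta .
\label{psia}
\end{equation}
For $a=\infty$, we keep $\psi_\infty(u)=2u-1$ and set $J(\infty)=1/3$.

\head{Theorem 4.2} \textsl{Assume B and let $\overline\rho=\sum_r\tau_r\rho_r$. Then $\int\psi_a=0$ and $\int\psi_a^2=J(a)$. The conclusions of Theorem 4.1 and Corollary 4.1a) hold with}
$$\varphi_r=(\rho_r-\overline\rho)\,\psi_a,\qquad\sigma^2=\frac{J(a)}2\sum_{r=1}^k\tau_r(\rho_r-\overline\rho)^2 .$$

\head{Remark 4.2}
\begin{itemize}
\item[a)] In the proportional model, $q$ known standardized components of each curve would give $\sigma^2=\{q/(2N)\}\sum_r\tau_r(\rho_r-\overline\rho)^2$. So entire curves with unknown eigenfunctions are worth $J(a)N$ known components. The function $J$ decreases to $1/3$. For Brownian motion, $\omega_2\equiv1$ and $J(2)=1$.
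\item[b)] Here is a non--commuting example. Let $X_1$ be a Brownian motion on $[0,1]$, and let $X_2$ have independent increments with variance $\{1+f(t)/N\}dt$, where $f$ is bounded. Then $\Delta_1=0$ and $\langle\phi_\ell,\Delta_2\phi_\ell\rangle=2\int_0^1f(t)\cos^2\{(\ell-\frac12)\pi t\}dt$. Hence B holds with $\rho_2=\int_0^1f$.
\item[c)] For fixed $\Gamma$, the alternatives (\ref{alt}) can be coupled with the null so that the sample covariance operators change by $O_P(1/n)$. The Hilbert--Schmidt statistic of Boente \textsl{et al.} (2014) therefore keeps its null limit, and its limiting power equals its level.
\item[d)] The function $h_1(x)$ is the principal value of $\int(x+y)/(x-y)\,d\nu(y)$, which also underlies the covariance estimator of Stein (1986). The cubic formula in Proposition 4.1c) is a multiplicative analogue of the free Fisher information of Voiculescu (1993). For $\Lambda(t)=t^{-a}$, $\nu$ is a free stable law, and the angular parametrization follows Biane's appendix to Bercovici and Pata (1999).
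\end{itemize}

\section{Optimal tests and their calibration}

The expansion (\ref{lan}) gives the power envelope. Part b) of the next theorem shows that dropping invariance does not help in the worst case over the eigenfunctions, for operators of arbitrarily large finite rank. We write $\Pi_d$ for the projection on the span of $\phi_1,\dots,\phi_d$.

\head{Theorem 5.1} \textsl{Assume either A1 and A2, or B.}
\begin{itemize}
\item[a)] \textsl{For any invariant tests with asymptotic level $\alpha$ under $\Qb_N$, the upper limit of the power against (\ref{alt}) is at most $\Phi(\sigma-z_\alpha)$. If $\sigma>0$, this bound is attained by rejecting for large $\sum_rS_r(\varphi_r)$. That test can be calibrated to have exact level $\alpha$ under every Gaussian null.}
\item[b)] \textsl{Consider any tests, invariant or not, with level $\alpha$ under every Gaussian null. If $d=d_N$ grows fast enough, there are means and orthogonal operators $U_N$ such that the same bound holds for the power at the covariances $U_N\Pi_d\Gamma_r\Pi_dU_N^*$.}
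\end{itemize}

Under B, the optimal score depends only on $a$, which can be estimated from the eigenvalues. This leads to the following procedure.
\begin{itemize}
\item[] \textbf{Step 1.} Compute the eigenvalues $x_i$ and the shares $w_{r,i}$.
\item[] \textbf{Step 2.} Let $\widehat a=\max\{1+1/N,\ \log(x_N/x_{\lceil N/2\rceil})/\log N\}$, with $\widehat a=\infty$ if $x_{\lceil N/2\rceil}=0$.
\item[] \textbf{Step 3.} Compute $S_2(\psi_{\widehat a})$ for a one--sided comparison of two samples, and $T(\psi_{\widehat a})$ otherwise.
\item[] \textbf{Step 4.} Keeping $\widehat a$ fixed, find the $(1-\alpha)$--quantile of the statistic when $O$ is Haar distributed. Reject if the observed value exceeds it.
\end{itemize}
By Theorem 3.1a), the level is exactly $\alpha$ for all sample sizes. The quantile can be simulated to any accuracy.

\head{Theorem 5.2} \textsl{Assume B.}
\begin{itemize}
\item[a)] \textsl{If $k=2$ and $\rho_2>\rho_1$, the power of the test based on $S_2(\psi_{\widehat a})$ converges to the envelope
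$$\Phi\Big((\rho_2-\rho_1)\sqrt{J(a)\tau_1\tau_2/2}-z_\alpha\Big).$$
Thus this one test is asymptotically most powerful invariant against each such alternative, for every $a\in(1,\infty]$.}
\item[b)] \textsl{For any $k$, $T(\psi_{\widehat a})$ has a noncentral $\chi^2_{k-1}$ limit with parameter $\sigma^2$. Consider the proportional alternatives with $\overline\Gamma=\Gamma$ and a given $\sigma^2>0$. No invariant tests of asymptotic level $\alpha$ have a larger limiting power at all of them.}
\end{itemize}

The spectral Wilcoxon test is thus efficient when $a=\infty$. For Brownian motion, $\int\psi_2\psi_\infty=16/(3\pi^2)$, so it retains the fraction $256/(3\pi^4)\approx0.88$ of the optimal noncentrality. It also has a guarantee that needs no regularity of the eigenvalues.

\head{Proposition 5.1} \textsl{Let $k=2$ and $\Gamma_2=e^t\Gamma_1$, where $\Gamma_1$ has rank at least $N$. The power of the exact test that rejects for large $S_2(\psi_\infty)$ is non--decreasing in $t$. For $t=\rho/N$ with $\rho>0$ fixed, it is at least $\Phi(\rho\sqrt{\tau_1\tau_2/24}-z_\alpha)-o(1)$, uniformly in $\Gamma_1$.}

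\vskip0.1in
In particular, for every $\Gamma_1$ of infinite rank, this test detects the root$-n$ alternative $\Gamma_2=(1+\rho n^{-1/2})\Gamma_1$, $\rho>0$, with probability tending to one.

\section{Conclusions}

For Gaussian curves with regularly varying eigenvalues of index below $-1$, we have identified the limit of the invariant $k$--sample covariance problem under relative perturbations of order $1/n$. Spectral rank statistics carry all the information, have an exactly known null law, and attain an explicit power envelope. They use every empirical principal component, including those that estimate no population eigenfunction consistently.

The results have definite limits. The curves must be observed in enough detail for their covariance to have rank larger than $N$. The optimality concerns the alternatives (\ref{alt}); a change confined to a few leading components remains a root$-n$ problem. The exact calibration uses normality, and some distributional assumption is needed for the rate as well. Indeed, if each curve is multiplied by an independent lognormal factor, the proportional model is no easier than a normal location problem for the logarithms of those factors. We have not treated non--Gaussian processes with independent scores, nor studied finite--sample power numerically.

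\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants $C$ do not depend on $N$, which is taken large. For an $N\times N$ matrix $B$, let $B^0=B-(\tr B/N)I$. Put $A_r=P_r^0$. We use four standard facts.
\begin{itemize}
\item[F1.] The singular values of an $m\times N$ standard Gaussian matrix, $m\ge N$, lie within $\sqrt N+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). If $m\ge N+4$ and $t\ge1$, the smallest one, $\varsigma$, satisfies $P\{1/\varsigma\ge te\sqrt m/(m-N+1)\}\le t^{-(m-N+1)}$ (Halko \textsl{et al.}, 2011, Proposition 10.4).
\item[F2.] If $\|D_j\|\le1/2$, the density of $\bigotimes_jN(0,I+D_j)$ with respect to the standard Gaussian law has second moment $\prod_j\det(I-D_j^2)^{-1/2}\le\exp(\sum_j\|D_j\|_F^2)$. By Pinsker's inequality, two such laws are within $C(\sum_j\|D_j-D_j'\|_F^2)^{1/2}$ in total variation.
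\item[F3.] A function on $SO(N)$ that is $1$--Lipschitz for $\|\cdot\|_F$ has variance at most $C/N$ under Haar measure (Meckes, 2019, Chapter 5).
\item[F4.] Let $Z$ be a standard Gaussian vector and $V$ a vector field in the Gaussian Sobolev space. Put $\delta(V)=\langle Z,V\rangle-\operatorname{div}V$, and let $\partial_V$ be the derivative along $V$. Then $\E\,\partial_Vf=\E f\delta(V)$ and $\E\,\delta(V)^2\le\E\|V\|^2+\E\|DV\|_F^2$ (Nualart, 2006, Section 1.3).
\end{itemize}

The first lemma uses the eigenfunction form of Stein's method (Meckes, 2009).

\head{Lemma A.1} \textsl{Let $O$ be Haar distributed and let $B_1,\dots,B_k$ be fixed symmetric matrices. Put $\overline B=\sum_r\tau_{r,N}B_r$ and $f=\sum_r\tr(O\T A_rOB_r)$. Then $\E f=0$ and}
$$\var f=\frac{2N}{(N-1)(N+2)}\sum_r\tau_{r,N}\|(B_r-\overline B)^0\|_F^2,\qquad
\big|\E e^{\ii\xi f}-e^{-\xi^2\var f/2}\big|\le\frac{C\xi^2}N\max_r\|B_r\|^2 .$$

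\noindent\textbf{Proof.} Changing the sign of a row of $O$ does not change $f$, so we may work on $SO(N)$. Conjugation acts absolutely irreducibly on the traceless symmetric matrices, a space of dimension $(N-1)(N+2)/2$. Schur's orthogonality relations give the mean and the variance, since $\tr(A_rA_{r'})=N(\tau_{r,N}1_{r=r'}-\tau_{r,N}\tau_{r',N})$.

Let $\partial_{ij}$ be the derivative along $O\Omega_{ij}$, where $\Omega_{ij}=e_ie_j\T-e_je_i\T$, and let $Q_r=O\T A_rO$. Then $\partial_{ij}Q_r=[Q_r,\Omega_{ij}]$, and a direct computation gives
$$\sum_{i<j}\partial_{ij}^2f=-2Nf,\qquad\sum_{i<j}(\partial_{ij}f)^2=2N\gamma,\qquad\gamma=\frac1N\Big\|\sum_r[B_r,Q_r]\Big\|_F^2 .$$
Integration by parts yields $\E\gamma=\var f$ and $\frac d{d\xi}\E e^{\ii\xi f}=-\xi\,\E\gamma e^{\ii\xi f}$. The Lipschitz constant of $\gamma$ is at most $CN^{-1/2}\max_r\|B_r\|^2$. By F3, $\E|\gamma-\E\gamma|\le C\max_r\|B_r\|^2/N$. Solving the differential equation gives the bound. \fin

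\head{Proof of Theorem 3.1} Under $H_0$, $UGU\T$ has the law of $G$ for every orthogonal $U$. So $(UO,x)$ has the law of $(O,x)$, which proves a). We have $S_r(\psi)=\tr\{O\T A_rO\operatorname{diag}(c_i(\psi))\}$, and the step function with values $c_i(\psi)$ tends to $\psi$ in $L^2$. Part b) follows from Lemma A.1 and the Cram\'er--Wold device. \fin

\vskip0.1in
From now on we divide $G$ and the $x_i$ by $Nb_N$, and write $\Lambda_\ell=\lambda_\ell/b_N$ and $\bL=\operatorname{diag}(\Lambda_\ell)$. In the basis $(\phi_\ell)$,
$$G=\frac1NZ\T\bL Z=\frac1N\sum_\ell\Lambda_\ell\,\zeta_\ell\zeta_\ell\T .$$
Here the array $Z$ has rows $\zeta_\ell\in\mathbb R^N$ and independent centred Gaussian columns, those of sample $r$ having covariance $I+\Delta_r/N$. We call $Z$ \textsl{standard} if all its entries are independent $N(0,1)$.

\head{Proof of Proposition 4.1} a) By Fatou's lemma, $\int_1^\infty\Lambda<\infty$. For a solution $s\in\Cp$, put $v(t)=\Lambda(t)s/\{1+\Lambda(t)s\}$. Dividing (\ref{mp}) by $s$ and taking imaginary parts gives
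\begin{equation}
\int|v|^2=1-|s|^2\im z/\im s<1 .
\label{v2}
\end{equation}
Two different solutions would give $\int vv'=1$ upon subtraction, contradicting the Cauchy--Schwarz inequality. Also, $|v|\ge\Lambda(t_0)|s|/\{1+\Lambda(t_0)|s|\}$ on $(0,t_0)$. As $t_0>1$, (\ref{v2}) shows that $|s|\le C$ uniformly in $z$.

Let $Z$ be standard. The rows $\ell\le\epsilon N$ contribute to $G$ a matrix of rank at most $\epsilon N$. The other rows contribute a matrix with expected trace $O(N)$. So the empirical distributions of the $x_i$ are tight in probability.

Fix $z$. Let $R=(G-z)^{-1}$ and $s_N=\tr R/N$. Let $R_\ell$ be the resolvent with row $\ell$ removed, and put $q_\ell=\zeta_\ell\T R_\ell\zeta_\ell/N$. The Sherman--Morrison formula gives $\zeta_\ell\T R\zeta_\ell/N=q_\ell/(1+\Lambda_\ell q_\ell)$. The variance formula for quadratic forms and the bound $|\tr(R-R_\ell)|\le1/\im z$ give $\E|q_\ell-s_N|^2\le C_z/N$. Both $|1+\Lambda_\ell q_\ell|$ and $|1+\Lambda_\ell s_N|$ are at least $\im z/|z|$. Hence
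\begin{equation}
\E\left|\frac{\zeta_\ell\T R\zeta_\ell}N-\frac{s_N}{1+\Lambda_\ell s_N}\right|\le\frac{C_z}{\sqrt N}.
\label{sm}
\end{equation}
Now $1+zs_N=N^{-1}\sum_\ell\Lambda_\ell\,\zeta_\ell\T R\zeta_\ell/N$, and each summand is bounded by $C_z$. Use this bound for $\ell\le\epsilon N$ and (\ref{sm}) for $\ell>\epsilon N$. Letting $\epsilon\to0$, we get
$$1+zs_N=\frac1N\sum_\ell\frac{\Lambda_\ell s_N}{1+\Lambda_\ell s_N}+o_P(1).$$
By tightness and A1, every limit in distribution of $s_N$ lies in $\Cp$ and solves (\ref{mp}). This gives existence and convergence. The density $f_\nu=\im s/\pi$ is bounded because $s$ is.

b) As $s$ is bounded, $|v(t)|\le C\Lambda(t)$ for large $t$. With (\ref{v2}), this gives $\int|v|\le C$. Therefore $zs(z)=\int v-1$ is bounded. The kernel in (\ref{hg}) equals $|v|^2-2\re v$, so $h_g$ is bounded and
\begin{equation}
\sup_x|h_g(x)-h_{g1_{(0,K]}}(x)|\to0\qquad\mbox{as }K\to\infty .
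\label{htail}
\end{equation}

Suppose that $f$ is bounded and analytic on $\Cp$, that $f(\ii y)\to0$ as $y\to\infty$, and that $\im f=q\im s$ almost everywhere on the real line, with $q$ bounded. By Poisson's formula, $f$ is the Stieltjes transform of $q\,d\nu$. Consequently $\int q\,d\nu=-\lim_{y\to\infty}\ii yf(\ii y)$. For $f=-s\int gv$ we have $q=h_g$, so
\begin{equation}
\int\frac{h_g(x)}{x-z}\,d\nu(x)=\int_0^\infty g(t)\left\{\frac{s(z)}{1+\Lambda(t)s(z)}-s(z)\right\}dt .
\label{st}
\end{equation}
Along $z=\ii y$ with $y\to\infty$, we have $zs\to-1$ and $\int|v|\to0$. Thus $\int h_g\,d\nu=0$.

c) For $\nu$--almost every $x$, $\im s(x)>0$, and (\ref{mp}) and (\ref{v2}) give $\int v=1+xs(x)$ and $\int|v|^2=1$. This yields the formula for $h_1$. Put $\omega=xs(x)$. Applying the argument in b) to $f=z^2s^3$ gives $\int\{3(\re\omega)^2-(\im\omega)^2\}d\nu=1$. Since $\int\re\omega\,d\nu=-1/2$ by b), we obtain
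$$\int h_1^2\,d\nu=4\int(\re\omega)^2d\nu-1=\frac13+\frac43\int(\im\omega)^2d\nu .$$
Finally, $\im\omega=\pi xf_\nu(x)$. \fin

\vskip0.1in
The next three lemmas rest on one observation: slightly more than $N$ leading rows of $Z$ can imitate any small change of $G$. Fix $\kappa\in(1,t_0)$ and let $m=\lfloor\kappa N\rfloor$, so that $1/C\le\Lambda_m\le C$. Let $Z_1$ consist of the first $m$ rows of $Z$, with smallest singular value $\varsigma$, and let $\bL_1$ be the corresponding block of $\bL$. For a symmetric $N\times N$ matrix $E$, define a vector field acting on these rows only:
$$V_E=\frac N2\,\bL_1^{-1}Z_1M^{-1}E,\qquad M=Z_1\T Z_1 .$$
By construction, $\partial_{V_E}G=E$.

\head{Lemma A.2} \textsl{Let the columns of $Z$ be independent with laws $N(0,I+D_j)$, where $\|D_j\|\le C/N$.}
\begin{itemize}
\item[a)] \textsl{If $Z$ is standard, then $\delta(V_E)=\tr(E\Xi)$ for a symmetric random matrix $\Xi$ with $\E\|\Xi\|_F^2\le CN^3$.}
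\item[b)] \textsl{If $E$ is a function of the rows beyond the $m$th, the laws of $G$ and $G+E$ are within $C(N\,\E\|E\|_F^2)^{1/2}$ in total variation.}
\end{itemize}

\noindent\textbf{Proof.} By F2, the density of $Z_1$ with respect to the standard law has bounded second moment. By F1 and the Cauchy--Schwarz inequality, each fixed moment of $N/\varsigma^2$ is bounded. This also justifies the integrations by parts below. The derivative of $Z_1M^{-1}$ in the direction $H$ is
$$(I-Z_1M^{-1}Z_1\T)HM^{-1}-Z_1M^{-1}H\T Z_1M^{-1}.$$
The maps $H\mapsto M_1HM_2$ and $H\mapsto M_1H\T M_2$ have Hilbert--Schmidt norm $\|M_1\|_F\|M_2\|_F$. Therefore
\begin{equation}
\|V_E\|_F^2+\|DV_E\|_F^2\le CN(1+N/\varsigma^2)^2\|E\|_F^2 .
\label{dv}
\end{equation}
For a), note that $\delta(V_E)$ is linear in $E$. Apply F4 and sum (\ref{dv}) over an orthonormal basis of the symmetric matrices.

For b), write $Z=Z'/\sqrt2+Z''$, with $Z'$ standard and independent of $Z''$. Condition on $Z''$ and on the rows of $Z'$ beyond the $m$th. Then $E$ is fixed and $Z_1$ is Gaussian with covariance $I/2$. Let $\delta'$ be the divergence for this conditional law. For smooth $f$ with compact support,
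$$\frac d{dt}\E f(G+tE)=\E\,\partial_{V_E}\{f(G+tE)\}=\E f(G+tE)\,\delta'(V_E).$$
By F4, (\ref{dv}) and the Cauchy--Schwarz inequality, $\E|\delta'(V_E)|\le C(N\,\E\|E\|_F^2)^{1/2}$. Integration over $0\le t\le1$ gives b). \fin

\vskip0.1in
Apply b) with $-E$ equal to the contribution of the rows beyond the $d$th. For fixed $N$, deleting these rows changes $\Q_N$ and $\Qb_N$ by an amount that vanishes in total variation as $d\to\infty$. Fix $d=d_N\ge N^2$ so large that this amount is $o(1)$. In the next two lemmas, $Z$ has $d$ rows.

For $K>\kappa$, let $p=\lfloor KN\rfloor$, $\Pi^\perp=I-\Pi_p$ and
$$\Delta^K=\Delta-\Pi^\perp\Delta\Pi^\perp,\qquad\eta_{K,N}=\frac1N\sum_{\ell>p}\Lambda_\ell .$$
The matrix $\Delta^K$ has rank at most $2p$ and norm at most $2\|\Delta\|$.

\head{Lemma A.3} \textsl{Let $\|\Delta_r\|$ be bounded. Replacing every $\Delta_r$ by $\Delta_r^K$ changes the law of $G$ by at most $C(\eta_{K,N}^2+\eta_{K,N})^{1/2}+o(1)$ in total variation, where $C$ does not depend on $K$.}

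\vskip0.05in\noindent\textbf{Proof.} Let $Z$ have columns $z_j$ with covariances $I+\Delta_r^K/N$. Multiply each column of sample $r$ by $M_r^{1/2}$, where $M_r=I+\Pi^\perp\Delta_r\Pi^\perp/N$. The resulting covariance differs from $I+\Delta_r/N$ by a matrix of rank at most $4p$ and norm $O(N^{-2})$. By F2, this difference is negligible.

The multiplication adds to $G$ a matrix $E$ with entries $z_j\T H_{rr'}z_{j'}/N$, where $j$ and $j'$ belong to samples $r$ and $r'$, and
$$H_{rr'}=\Pi^\perp\big(M_r^{1/2}\bL M_{r'}^{1/2}-\bL\big)\Pi^\perp .$$
So $E$ depends only on the rows beyond the $p$th, and these are standard. Writing $\eta=\eta_{K,N}$, we have $|\tr H_{rr'}|\le C\eta$ and $\|H_{rr'}\|_F^2\le C\eta/N$. Hence $\E\|E\|_F^2\le C(\eta^2+\eta)/N$, and Lemma A.2b) applies. \fin

\head{Lemma A.4} \textsl{Assume A1 and let $Z$ be standard. Let $\Delta$ satisfy A2 with function $g$. Put $g^K=g1_{(0,K]}$, $B=Z\T\Delta^KZ/N$ and $y_i=u_i\T Bu_i$. Then}
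$$\frac1N\sum_{i=1}^N\Big\{y_i-\int g^K-c_i\big(h_{g^K}\circ F_\nu^{-1}\big)\Big\}^2\convprob0 .$$

\noindent\textbf{Proof.} By F1, $\|B\|$ has bounded moments, and $\|B\|\le C$ with probability tending to one.

\textsl{Step 1: neighbouring eigenvectors have similar $y_i$.} For a fixed antisymmetric $\Omega$, the field $Z\Omega$ has $\delta(Z\Omega)=0$, $\partial_{Z\Omega}G=[G,\Omega]$ and $\partial_{Z\Omega}B=[B,\Omega]$. Hence the field $Z\Omega-V_{[G,\Omega]}$ leaves $G$ unchanged. The map $E\mapsto[E,\Omega]$ has trace zero on the symmetric matrices, so $\delta(V_{[G,\Omega]})=\tr([G,\Omega]\Xi)$. Let $f$ be a polynomial in the entries of $B$. Applying F4 to $f$ times a smooth function of $G$ gives
\begin{equation}
\E\big[\partial_{Z\Omega}f\mid G\big]=\E\big[\partial_{V_{[G,\Omega]}}f-f\tr([G,\Omega]\Xi)\mid G\big].
\label{ward}
\end{equation}
Both sides are bilinear in $\Omega$ and the coefficients of $f$. These may therefore be taken to be measurable functions of $G$, held fixed in the derivatives.

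Write matrix entries in the basis $(u_i)$, and take $\Omega=u_iu_j\T-u_ju_i\T$ and $f=B_{ij}(B_{ii}-B_{jj})$. Then
$$\partial_{Z\Omega}f=(y_i-y_j)^2-4B_{ij}^2,\qquad[G,\Omega]=(x_i-x_j)(u_iu_j\T+u_ju_i\T).$$
Moreover, $\partial_{V_E}B=HE+EH\T$, where $H=\frac12Z\T\Delta_{(m)}\bL_1^{-1}Z_1M^{-1}$ and $\Delta_{(m)}$ consists of the first $m$ columns of $\Delta^K$. By F1, $\|H\|$ has bounded moments. Thus (\ref{ward}) gives
$$\E[(y_i-y_j)^2\mid G]\le\E\Big[4B_{ij}^2+|x_i-x_j|\,\|B\|\big(8\|H\|+4|B_{ij}\Xi_{ij}|\big)\ \Big|\ G\Big].$$
Divide by $\max(|x_i-x_j|,\epsilon)$ and sum over $i\ne j$. Using $\|B\|_F\le\sqrt N\|B\|$ and Lemma A.2a), we get
\begin{equation}
\E\,\frac1{N^2}\sum_{i,j}\frac{(y_i-y_j)^2}{\max(|x_i-x_j|,\epsilon)}\le\frac C{N\epsilon}+C\qquad\mbox{for every }\epsilon>0 .
\label{energy}
\end{equation}

\textsl{Step 2: local averages of $y_i$.} We have
$$\frac1N\sum_i\frac{y_i}{x_i-z}=\frac1{N^2}\sum_{\ell,\ell'}\Delta^K_{\ell\ell'}\,\zeta_\ell\T R\zeta_{\ell'} .$$
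Changing the signs of rows of $Z$ preserves its law and does not change $R$. So the terms with $\ell<\ell'$ are orthogonal, and their sum has second moment at most $C_z\|\Delta^K\|_F^2/N^2\to0$. By (\ref{sm}), A1 and A2, the diagonal sum converges in probability to $\int g^K s/(1+\Lambda s)\,dt$. By (\ref{st}), this is the Stieltjes transform of $(h_{g^K}+\int g^K)\,d\nu$.

\textsl{Step 3.} The empirical measures of the pairs $(x_i,y_i)$ are tight. Let $\varrho$ be a limit in distribution along a subsequence. Almost surely, its first marginal is $\nu$, and by Step 2 the conditional mean of $y$ given $x$ is $h_{g^K}(x)+\int g^K$. Let $b(x)$ be the conditional variance. Lower semicontinuity in (\ref{energy}), followed by $\epsilon\to0$, gives
$$\E\iint\frac{b(x)}{|x-x'|}\,d\nu(x')\,d\nu(x)\le\E\iint\frac{(y-y')^2}{|x-x'|}\,d\varrho\,d\varrho\le C .$$
But $\int|x-x'|^{-1}d\nu(x')=\infty$ at every Lebesgue point where $f_\nu(x)>0$. So $b=0$ almost everywhere, and $\varrho$ is the deterministic law of $(x,h_{g^K}(x)+\int g^K)$ with $x\sim\nu$.

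Since $F_\nu$ is continuous, $\max_i|F_\nu(x_i)-i/N|\convprob0$. Thus, for every continuous $\psi$ on $[0,1]$,
$$\frac1N\sum_i\Big\{y_i-\int g^K-c_i(\psi)\Big\}^2\convprob\int_0^1\big(h_{g^K}\circ F_\nu^{-1}-\psi\big)^2 .$$
Let $\psi$ tend to $h_{g^K}\circ F_\nu^{-1}$ in $L^2$, and use $N^{-1}\sum_ic_i(\psi')^2\le\int\psi'^2$ for the difference $\psi'$. \fin

\head{Proof of Theorem 4.1} Asymptotic normality follows from Theorem 3.1b), and contiguity then follows from (\ref{lan}) and Le Cam's first lemma. To prove (\ref{lan}), we first keep $d$ rows, fix $K$, and replace each $\Delta_r$ by $\Delta_r^K$. A superscript $K$ marks the quantities of this truncated problem; in particular, $\varphi_r^K$ and $\sigma_K$ are given by (\ref{phi}) with $g_r1_{(0,K]}$ in place of $g_r$. Put
$$\Delta_r^\circ=\Delta_r^K-\sum_{r'}\tau_{r',N}\Delta_{r'}^K,\qquad B_r=\frac1NZ\T\Delta_r^\circ Z,\qquad S^K=\frac12\sum_rS_r(\varphi_r^K).$$
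Passing to subsequences, we may assume that $(2N)^{-1}\sum_r\tau_r\|\Delta_r^\circ\|_F^2$ has a limit $\gamma^2$. We work under the truncated pooled null. By F2, its law for $Z$ is contiguous to the standard law. So limits in probability may be computed with $Z$ standard.

\textsl{Step 1: the likelihood ratio of $Z$.} Call it $\mathcal L$. Expand the Gaussian log--densities to second order. Since the ranks are $O(N)$, the centred second--order terms and the third--order terms are $O_P(1/N)$. As $\sum_r\tau_{r,N}\Delta_r^\circ=0$, this gives
\begin{equation}
\log\mathcal L=\frac12\sum_r\tr(A_rB_r)-\frac{\gamma^2}2+o_P(1).
\label{full}
\end{equation}
Computing means and using the Gaussian Poincar\'e inequality, we also get
$$\|B_r^0\|_F^2/N=\|\Delta_r^\circ\|_F^2/N+o_P(1).$$

Under the null the columns of $Z$ are identically distributed. So $O$ is Haar distributed and independent of $W=ZO$. The matrix $O\T B_rO=W\T\Delta_r^\circ W/N$ is a function of $W$. Lemma A.1, applied conditionally on $W$, shows that $\log\mathcal L$ converges in distribution to $N(-\gamma^2/2,\gamma^2)$. Since $\E\mathcal L=1$, the sequence $\mathcal L$ is uniformly integrable.

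Let $C_r$ be the off--diagonal part of $O\T B_rO$, and let $\mathcal R=\frac12\sum_r\tr(O\T A_rOC_r)$. Apply Lemma A.4 to the diagonal part, and then the variance formula of Lemma A.1. Constant diagonals play no role because $\tr A_r=0$. We obtain
\begin{equation}
\log\mathcal L=S^K+\mathcal R-\frac{\gamma^2}2+o_P(1),\qquad
\frac1{2N}\sum_r\tau_r\|C_r\|_F^2\convprob\gamma^2-\sigma_K^2=:\gamma_0^2 .
\label{split}
\end{equation}

\textsl{Step 2: $\mathcal R$ is asymptotically independent of $G$.} Let $\Theta$ and $\Theta'$ be diagonal matrices of independent uniform signs, independent of everything else. The pair $(O,W\Theta)$ has the law of $(O,W)$. It also gives the same $G$, because $W\T\bL W$ is diagonal. So $(G,\mathcal R)$ has the law of $(G,\mathcal R_\Theta)$, where $\mathcal R_\Theta$ is computed with $\Theta C_r\Theta$ in place of $C_r$.

Given $W$, the variable $N^{-1}\tr(\Theta C_r\Theta\,\Theta'C_r\Theta')$ has mean zero. Its variance is $2N^{-2}\sum_{i\ne j}(C_r)_{ij}^4$, which is at most $2\|C_r\|^4/N$. Apply Lemma A.1 conditionally on $(W,\Theta,\Theta')$ and use (\ref{split}). This gives
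$$\E e^{\ii\xi\mathcal R_\Theta}\to e^{-\xi^2\gamma_0^2/2},\qquad
\E\big|\E[e^{\ii\xi\mathcal R_\Theta}\mid O,W]\big|^2=\E e^{\ii\xi(\mathcal R_\Theta-\mathcal R_{\Theta'})}\to e^{-\xi^2\gamma_0^2}.$$
Hence $\E[e^{\ii\xi\mathcal R_\Theta}\mid O,W]\to e^{-\xi^2\gamma_0^2/2}$ in $L^2$. Conditioning further on $G$, we see that the conditional law of $\mathcal R$ given $G$ converges weakly to $N(0,\gamma_0^2)$, in probability.

\textsl{Step 3: the likelihood ratio of $G$.} It equals $L^K=\E[\mathcal L\mid G]$, and $S^K$ is a function of $G$. Apply (\ref{split}) and Step 2 to $\min(\mathcal L,b)$, which is a bounded Lipschitz function of $\log\mathcal L$. Then let $b\to\infty$, using uniform integrability. We get
\begin{equation}
L^K=\exp\{S^K-\gamma^2/2+\gamma_0^2/2\}+o_P(1)=\exp\{S^K-\sigma_K^2/2\}+o_P(1).
\label{lk}
\end{equation}

\textsl{Step 4: removing the truncation.} Let $f,\overline f$ be densities of $\Q_N,\Qb_N$, and let $f^K,\overline f^K$ be those of the truncated laws. Let $\eta$ be the larger of the two $L^1$ distances between corresponding densities. By the choice of $d$, Lemma A.3 and A1, $\lim_K\limsup_N\eta=0$. With $L=d\Q_N/d\Qb_N$,
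$$|L-L^K|\,\overline f\le|f-f^K|+L^K|\overline f-\overline f^K| .$$
Therefore, for all $b,\epsilon>0$,
$$\Qb_N(|L-L^K|>\epsilon)\le\eta(1+b)/\epsilon+1/b+\eta .$$
Also, (\ref{lk}) holds under $\Qb_N$ outside an event of probability at most $\eta+o(1)$. By (\ref{htail}) and Lemma A.1, as $K\to\infty$, $\sigma_K\to\sigma$ and $S^K\to\frac12\sum_rS_r(\varphi_r)$ in $L^2(\Qb_N)$, uniformly in $N$. Letting $N$, $K$ and $b$ tend to infinity, in this order, proves (\ref{lan}). \fin

\head{Proof of Corollary 4.1} Part a) is Le Cam's third lemma, since $\sum_r\tau_r\varphi_r=0$ and $\int\varphi_r=0$.

For b), (\ref{lan}) shows that the distance tends to zero exactly when $\sigma=0$. So it suffices to show that $h_g=0$ implies $g=0$. By (\ref{st}), $h_g=0$ gives $\int g(t)\{s+1/\Lambda(t)\}^{-1}dt=0$ for all $s$ in an open set, and hence for all $s\in\Cp$. By Stieltjes inversion, the image of $g(t)\,dt$ under the strictly increasing map $1/\Lambda$ is zero. Thus $g=0$ almost everywhere. \fin

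\head{Proof of Theorem 4.2} \textsl{The case $a<\infty$.} A1 and A2 hold with $\Lambda(t)=t^{-a}$ and $g_r\equiv\rho_r$. We only have to compute $h_1\circ F_\nu^{-1}$. Put $\beta=1/a$ and $c=\pi\beta/\sin(\pi\beta)$. Equation (\ref{mp}) becomes
$$z=\mathcal Z(s):=cs^{\beta-1}-1/s .$$
Let $s_\theta$ have argument $\theta\in(0,\pi)$ and modulus given by $c|s_\theta|^\beta=\sin\theta/\sin(\theta-\beta\theta)$. Then $cs_\theta^\beta-1=\omega_a(\theta)e^{\ii\theta}$. So $x_\theta=\mathcal Z(s_\theta)=\omega_a(\theta)/|s_\theta|$ is real.

The derivative $\mathcal Z'(s)=s^{-2}\{1-(1-\beta)cs^\beta\}$ does not vanish on $\Cp$. Local inversion and the uniqueness in Proposition 4.1a) give $s(x_\theta)=s_\theta$. The derivative of $x_\theta$ does not vanish either, and $x_\theta\to\infty$ as $\theta\to\pi$, so $x_\theta$ is increasing.

A primitive of $s\mathcal Z'(s)$ is $(1-a)cs^\beta+\log s$. Taking imaginary parts gives $\nu\{(x_{0+},x_\theta)\}=F_a(\theta)$. As $F_a(\pi-)=1$, we conclude that $F_\nu(x_\theta)=F_a(\theta)$. Since $x_\theta s_\theta=\omega_a(\theta)e^{\ii\theta}$, Proposition 4.1c) gives $h_1\circ F_\nu^{-1}=\psi_a$. It also gives $\int\psi_a^2=\frac13+\frac43\int b^2dF_a$, where $b=\omega_a\sin\theta$. Here $\pi\,dF_a=d\theta-(a-1)\,db$, and $b$ vanishes at $0$ and $\pi$. Hence $\int\psi_a^2=J(a)$.

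\textsl{The case $a=\infty$.} For large $j$ we have $\lambda_{2j}\le\lambda_j/4$, and therefore $\sum_{\ell>j}\lambda_\ell\le2j\lambda_j$. Take $b_N=\lambda_{2N}$, $\kappa=2$ and $K=3$. The only property of the spectrum used in Lemmas A.2 and A.3 is $1/C\le\Lambda_m\le C$, so they apply, and $\eta_{3,N}\to0$. By B, $\|\Delta_r^K-\rho_r\Pi_{3N}\|_F^2=o(N)$. By F2, we may thus replace $\Delta_r^K$ by $\rho_r\Pi_{3N}$. The proof of Theorem 4.1 now applies unchanged, once Lemma A.4 is replaced by
\begin{equation}
\frac1N\sum_i(u_i\T Bu_i-2-2i/N)^2\convprob0,\qquad B=Z\T\Pi_{3N}Z/N,\quad Z\mbox{ standard}.
\label{rapid}
\end{equation}

To prove (\ref{rapid}), fix $\epsilon>0$ and let $q=\lfloor\epsilon N\rfloor$. Let $\mathcal P_j$ be the projection on the span of $\zeta_1,\dots,\zeta_j$, and let $G_{>j}$ be the contribution of the rows $\ell>j$ to $G$. Splitting the rows into blocks of size $N$ gives $\E\|G_{>3N}\|\le C(\Lambda_{3N}+\eta_{3,N})\to0$. By F1, with probability tending to one,
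$$\|G_{>j}\|\le C\Lambda_{j+1}\quad(j\le N),\qquad G\ge c_\epsilon\Lambda_j\mathcal P_j\quad(j\le N-q),$$
for some $c_\epsilon>0$. Let $2q\le j\le N-q$, and let $x$ be the $j$th largest eigenvalue of $G$, with unit eigenvector $u$. Then $c_\epsilon\Lambda_j\le x\le C\Lambda_j$. From $x=u\T Gu$ and $x(I-\mathcal P_{j+q})u=(I-\mathcal P_{j+q})G_{>j+q}u$, we get
$$\|\mathcal P_{j-q}u\|^2\le\frac{C\Lambda_j}{c_\epsilon\Lambda_{j-q}},\qquad\|(I-\mathcal P_{j+q})u\|\le\frac{C\Lambda_{j+q}}{c_\epsilon\Lambda_j}.$$
Since $a=\infty$, both bounds tend to zero uniformly in $j$. So $u$ is within $o(1)$ of the range of $\mathcal P_{j+q}-\mathcal P_{j-q}$.

Now express $Z$ in the Gram--Schmidt basis of $\zeta_1,\dots,\zeta_N$. By Bartlett's decomposition, its entries are independent. They are zero above the diagonal, standard normal below it, and have law $\chi_{N-\ell+1}$ at position $(\ell,\ell)$. Consider the $2q$ columns with indices in $(j-q,j+q]$:
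\begin{itemize}
\item their first $j-q$ rows vanish;
\item their next $2q$ rows equal $\sqrt{N-j}\,I$, up to a matrix of norm $O(\sqrt q)$;
\item their remaining rows up to $3N$ form a matrix with singular values $\sqrt{3N-j}+O(\sqrt q)$.
\end{itemize}
These estimates fail with exponentially small probability, so they hold for all $j$ simultaneously. Thus $u\T Bu=4-2j/N+O(\sqrt\epsilon)+o(1)$. At most $3q$ indices $j$ were excluded, and for them $|u\T Bu|\le\|B\|\le C$. Put $i=N+1-j$ and let $\epsilon\to0$ to obtain (\ref{rapid}). \fin

\head{Proof of Theorem 5.1} Part a) follows from (\ref{lan}), the Neyman--Pearson lemma, Le Cam's third lemma and Theorem 3.1a).

For b), take $d$ at least as large as chosen after Lemma A.2, and work in the range of $\Pi_d$. Draw $U$ from the Haar measure of that space. Given $U$, draw independent means $\mu_r\sim N(0,bI-U\Pi_d\Gamma_r\Pi_dU^*/n_r)$, with $b$ large. Do the same under the null, with $\overline\Gamma$ in place of $\Gamma_r$.

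Under both mixtures, the sample means are independent $N(0,bI)$ and independent of $(Y_j)$. Also, given $G$, $(Y_j)$ is uniform on its orbit. The likelihood ratio of the mixtures is therefore that of the truncated Gram matrices, whose laws are within $o(1)$ of $\Q_N$ and $\Qb_N$. So the bound in a) holds for the average power, and hence for some value of $(U,\mu_1,\dots,\mu_k)$. \fin

\head{Proof of Theorem 5.2} In this proof the $x_i$ are not rescaled. We first show that $\widehat a\convprob a$ under $\Qb_N$. The eigenvalues of $\overline\Gamma$ are $\lambda_\ell\{1+O(1/N)\}$, uniformly in $\ell$. We have $x_N/N\convprob\lambda_1$ and $\log\lambda_N/\log N\to-a$. If $a<\infty$, Proposition 4.1a) gives $\log\{x_{\lceil N/2\rceil}/(N\lambda_N)\}=O_P(1)$. If $a=\infty$, then $x_{\lceil N/2\rceil}=O_P(N\sum_{\ell>N/2}\lambda_\ell)$, which is smaller than any power of $N$. The claim follows in both cases.

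Next, $a\mapsto\psi_a$ is continuous from $(1,\infty]$ to $L^2$. For finite $a$, this holds because $\omega_a(\theta)$ and $F_a(\theta)$ extend continuously to $(1,\infty)\times[0,\pi]$ and $F_a$ is strictly increasing. For $a\to\infty$, put $\theta=\pi(1-t/a)$. Both $\omega_a(\theta)$ and $F_a(\theta)$ tend to $1/(1+t)$, locally uniformly in $t>0$. So $\psi_a(u)\to2u-1$, and $|\psi_a|\le3$ for $a\ge2$.

Since $\widehat a$ is independent of $O$, Lemma A.1 gives $S_r(\psi_{\widehat a})-S_r(\psi_a)\convprob0$, and the conditional quantiles converge as well. By contiguity, the same holds under $\Q_N$. The stated limits now follow from Theorem 4.2, and a) follows from Theorem 5.1.

For the last assertion of b), take a subsequence along which a competing test and $(S_r(\psi_a))_r$ converge jointly in distribution under the common null. By (\ref{lan}) and Le Cam's third lemma, its powers converge to those of a test of level $\alpha$ in the standard Gaussian shift model of dimension $k-1$. There the alternatives form the sphere of radius $\sigma$, on which the chi--square test maximizes the minimum power. \fin

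\head{Proof of Proposition 5.1} The Gram matrix has the law of $G_t=e^{tP_2/2}G_0e^{tP_2/2}$, where $G_0$ is a null Gram matrix. Let $f_j(t)$ be the logarithm of the product of the $j$ largest eigenvalues of $G_t$. Then
$$f_j(t)=\max_U\,\log\det\big(U\T G_0^{1/2}e^{tP_2}G_0^{1/2}U\big),$$
where $U$ ranges over the $N\times j$ matrices with orthonormal columns. By the Cauchy--Binet formula, each determinant is a positive combination of exponentials in $t$. So $f_j$ is convex.

For each $t$ the eigenvalues are almost surely simple, and then $f_j'(t)=\sum_{i>N-j}w_{2,i}(t)$. Up to an additive constant, $S_2(\psi_\infty)$ equals $(2/N)\sum_jf_j'(t)$. Denote the statistic by $S(t)$. It is non--decreasing in $t$, which gives the first claim.

Let $Q=O\T P_2O$, with $O$ computed from $G_0$. Let $q_1,\dots,q_j$ be the eigenvalues of the block of $Q$ with indices $i>N-j$. Choose for $U$ the corresponding columns of $O$. By convexity, for small $t>0$,
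$$tf_j'(t)\ge f_j(t)-f_j(0)\ge\sum_{l\le j}\log\{1+(e^t-1)q_l\}\ge tf_j'(0)+\frac{t^2}2\sum_{l\le j}q_l(1-q_l)-CNt^3 .$$
As $Q$ is a projection, $\sum_lq_l(1-q_l)=\sum_{i\le N-j<i'}Q_{ii'}^2$. Summing over $j$ with $t=\rho/N$ gives
$$S(\rho/N)\ge S(0)+\frac\rho{N^2}\sum_{i<i'}(i'-i)Q_{ii'}^2-O(1/N).$$
The right side depends only on the Haar matrix $O$. By Lemma A.1, $\E Q_{ii'}^2\sim\tau_1\tau_2/N$ for $i\ne i'$. By F3, the middle term therefore converges in probability to $\rho\tau_1\tau_2/6$. Finally, $S(0)$ is asymptotically $N(0,2\tau_1\tau_2/3)$, which gives the bound. \fin

\section*{References}
\small
\begin{description}
\itemsep0pt
\item Bercovici, H. and Pata, V. (1999). Stable laws and domains of attraction in free probability theory (with an appendix by P. Biane). \textsl{Ann. of Math.}, 149, 1023--1060.
\item Boente, G., Rodriguez, D. and Sued, M. (2014). Testing equality between several populations covariance operators. arXiv:1404.7080.
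\item Cabassi, A., Pigoli, D., Secchi, P. and Carter, P. (2017). Permutation tests for the equality of covariance operators of functional data with applications to evolutionary biology. arXiv:1701.05870.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \textsl{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.
\item Dharmawansa, P., Johnstone, I. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875.
\item Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.
\item Fremdt, S., Steinebach, J., Horv\'ath, L. and Kokoszka, P. (2013). Testing the equality of covariance operators in functional samples. \textsl{Scand. J. Statist.}, 40, 138--152.
\item Guo, J. and Zhang, J.-T. (2016). A further study of an $L^2$-norm based test for the equality of several covariance functions. arXiv:1609.04231.
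\item Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. \textsl{SIAM Rev.}, 53, 217--288.
\item Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.
\item Hoff, P. (2016). Limitations on detecting row covariance in the presence of column covariance. arXiv:1512.09020.
\item Langsrud, \O. (2005). Rotation tests. \textsl{Statist. Comput.}, 15, 53--60.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \textsl{Probab. Theory Related Fields}, 151, 233--264.
\item Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.
\item Masarotto, V., Panaretos, V. and Zemel, Y. (2022). Transportation-based functional ANOVA and PCA for covariance operators. arXiv:2212.04797.
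\item Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. \textsl{Trans. Amer. Math. Soc.}, 361, 5377--5399.
\item Meckes, E. (2019). \textsl{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\item Nualart, D. (2006). \textsl{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \textsl{Ann. Statist.}, 41, 1204--1231.
\item Panaretos, V., Kraus, D. and Maddocks, J. (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. \textsl{J. Amer. Statist. Assoc.}, 105, 670--682.
\item Pigoli, D., Aston, J., Dryden, I. and Secchi, P. (2014). Distances and inference for covariance operators. \textsl{Biometrika}, 101, 409--422.
\item Silverstein, J. and Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \textsl{J. Multivariate Anal.}, 54, 175--192.
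\item Stein, C. (1986). Lectures on the theory of estimation of many parameters. \textsl{J. Soviet Math.}, 34, 1373--1403.
\item Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. \textsl{Comm. Math. Phys.}, 155, 71--92.
\end{description}

\end{document}
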